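# On Optimal Edge Attacks against Laplacian Graph Filters: A Two-Hub Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-aware stability analysis scores an edge perturbation by the expected change it causes in the output of a graph filter. Maximizing this score has been proposed as an attack on graph convolutional neural networks (GCNNs). We determine what the maximizers look like for the Laplacian filter, when the budget and the degrees are at most a fixed fraction of the number of vertices. For every signal distribution, every optimal insertion attack spends all but a bounded part of its budget at **two vertices**. With deletions, the remainder is at most proportional to the maximum degree. One vertex does not suffice: the best star is guaranteed asymptotically **8/9** of the optimum, and this constant is sharp. Depth changes the answer. Against ReLU networks with Gaussian weights on sparse graphs, one star is asymptotically optimal at every depth $L\ge2$, while an exact maximizer of the filter score can retain only a $\Theta(4^{-L})$ fraction of the optimum. Finally, the filter attack problem is strongly NP-hard but has a polynomial-time approximation scheme.

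## 1 Introduction

A GCNN is built from graph filters, so its sensitivity to edge changes is usually studied through theirs. Zhang, Kenlay, Zhang, Cucuringu and Dong [1] observed that a filter perturbation $\mathbf E$ moves the embedding of a random signal by $\langle\mathbf K,\mathbf E^T\mathbf E\rangle$ in mean square, where $\mathbf K$ is the second-moment matrix of the signal. They attack a network by maximizing this quantity over $m$ edge flips. From an expansion of the objective, they also argue that damaging flips tend to share endpoints.

We ask how far this concentration goes: *how many vertices does an optimal attack need?*

For the Laplacian, two classical cases suggest that the answer is one. A star of $m$ insertions maximizes the worst-case score $\|\mathbf E\|$, which is at most $m+1$ by the Anderson–Morley bound [2]. It also maximizes the score for $\mathbf K=\mathbf I$, where the problem reduces to maximizing a sum of squared degrees [3]. For general $\mathbf K$, however, intersecting flips can cancel, and different parts of the graph can offer unrelated directions of attack. We show that the answer is two. Our contributions are as follows.

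*A two-hub theorem (Section 3.1).* We describe every exact maximizer, up to a remainder that does not depend on the budget, the number of vertices or $\mathbf K$. We also find the sharp cost of using only one hub.

*The effect of depth (Section 3.2).* We solve the attack problem asymptotically for multilayer ReLU networks with Gaussian weights. The second hub gains at most a factor $9/8$ on the filter, but can lose a factor exponential in the depth.

*Limits of the phenomenon (Section 4).* The two-hub conclusion fails when one vertex can lose a number of edges comparable to the budget. For the adjacency filter, $\Omega(\sqrt m)$ hubs can be needed.

*Attacks with guarantees (Section 5).* We give a polynomial-time approximation scheme, and rule out a fully polynomial one unless P = NP.

**Related work.** The closest work is [1], which optimizes the objective by the projected gradient method of [4]. Zhang and Zhang [5] extend the expansion in [1] to signed graphs and use greedy and gradient methods. Neither paper determines the maximizers or proves an approximation ratio, and we know of no such result for this problem. Kenlay, Thanou and Dong [6] bound the worst-case change of normalized filters by the concentration of flips around a vertex. Attacks through one or a few vertices are studied empirically in [7, 8].

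Our first theorem is a vector-weighted analogue of the small-budget case of the Ahlswede–Katona problem [3]. Moving edges between vertices is a standard technique in that subject. Our algorithm uses Maurey's sampling argument [9], in the spirit of Barman's additive approximation schemes [10]. The new point there is a lower bound on the optimum that makes the guarantee multiplicative.

## 2 Preliminaries and problem formulation

### 2.1 Notation and definitions

**Graphs and attacks.** Let $\mathcal G$ be a simple graph with $n$ vertices, maximum degree $\Delta$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. A *flip* $\{u,v\}$ inserts a missing edge ($\sigma_{uv}=1$) or deletes an existing one ($\sigma_{uv}=-1$).

All insertions are allowed. Deletions are confined to a prescribed subgraph of maximum degree $\delta$, and we put $\tau=\delta+1$. Allowing all deletions gives $\delta=\Delta$, which is problem (P1) of [1]. Allowing none gives $\delta=0$.

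An *attack* $\mathcal P$ is a set of at most $m$ allowed flips. We write $\mathbf L_p$ for the perturbed Laplacian, $\mathbf E=\mathbf L_p-\mathbf L$, and $k_u$ for the number of flips at $u$. A *star* is an attack whose flips all contain one vertex, its centre.

**Signals.** Let $X\in\mathbb R^n$ be a random signal with $\mathbf K=\mathbb E[XX^T]$. Choose Euclidean vectors $x_1,\dots,x_n$ with $\langle x_u,x_v\rangle=\mathbf K_{uv}$. We assume that they are not all equal, since otherwise no attack has any effect. The *displacement* of $u$ and its length are
$$z_u=\sum_{v:\{u,v\}\in\mathcal P}\sigma_{uv}(x_u-x_v),\qquad h_u=\|z_u\|.$$

Constants in $O(\cdot)$ are absolute, and those in $O_L(\cdot)$ depend only on $L$.

### 2.2 Problem formulation

The expected embedding perturbation of [1] is
$$F(\mathcal P)=\mathbb E\|\mathbf EX\|^2=\langle\mathbf K,\mathbf E^T\mathbf E\rangle=\sum_u h_u^2 .$$
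Throughout, we assume
$$n\ge 4m+2\Delta. \tag{A1}$$

**Definition 1.** An attack is *optimal* if it attains $\mathrm{OPT}=\max_{\mathcal P}F(\mathcal P)$. Let $H$ be the largest displacement length of the centre of a star with exactly $m$ flips. A *best star* $\mathcal P^\star$ is such a star attaining $H$.

## 3 Optimal Attacks on Graph Filters and GCNNs

### 3.1 Optimal Attacks on the Laplacian Filter

**Theorem 1 (Two Hubs).** *There is an absolute constant $C$ with the following property. For every graph satisfying (A1), every $\mathbf K$ and every optimal attack $\mathcal P$, some two vertices together meet at least $m-C(\delta+1)$ flips of $\mathcal P$.*

The proof gives $C=10^7$, which we have not tried to optimize. The next result shows that the second hub is sometimes necessary, and determines what it is worth.

**Theorem 2 (The Value of One Hub).** *For every graph satisfying (A1) and every $\mathbf K$,*
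$$F(\mathcal P^\star)\ge\Big(\frac89-O(\tau/m)\Big)\mathrm{OPT}.$$
*Conversely, if $m$ is even, then on every such graph there is a rank-one $\mathbf K$ for which every star has value at most $\big(\frac89+O(1/m)\big)\mathrm{OPT}$.*

The proofs are in Appendices B.2 and B.3.

### 3.2 Optimal Attacks on Multilayer GCNNs

Let $X^{(0)}\in\mathbb R^{n\times d}$ be a random matrix whose columns have second moment $\mathbf K$. Consider the network
$$X^{(l)}=\mathrm{ReLU}\big(\mathbf LX^{(l-1)}\Theta^{(l)}\big),\qquad \Theta^{(l)}\in\mathbb R^{d_{l-1}\times d_l},$$
with arbitrary widths, and define $X_p^{(l)}$ by using $\mathbf L_p$ instead. As in the multilayer embedding experiments of [1], the weights are Gaussian and the attack does not depend on them. We assume:

- **(A2)** The entries of $\Theta^{(l)}$ are $\mathcal N(0,2/d_l)$, and all weights are independent of each other and of the input.
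- **(A3)** $\gamma:=(\Delta+1)/\sqrt m\le1$.

The scaling in (A2) is that of He et al. [11]. By homogeneity, other layerwise variances give the same ratios. Set
$$F_L(\mathcal P)=\tfrac1d\,\mathbb E\|X_p^{(L)}-X^{(L)}\|_F^2,\qquad \mathrm{OPT}_L=\max_{\mathcal P}F_L(\mathcal P).$$
Lemma 4 below gives $F_1=F+O(\gamma)\,\mathrm{OPT}$, so the filter score describes one layer accurately when $\gamma$ is small. This stops at the second layer.

**Theorem 3 (Attacks on $L$-layer GCNNs).** *Assume (A1)–(A3) and let $L\ge2$.*

1. *We have $\mathrm{OPT}_L=(1+O_L(\gamma))\,m^{2L-2}H^2$ and $F_L(\mathcal P^\star)\ge(1-O_L(\gamma))\,\mathrm{OPT}_L$.*
2. *Every maximizer $\hat{\mathcal P}$ of $F$ satisfies $F_L(\hat{\mathcal P})\ge\big(\frac74\,4^{-L}-O_L(\gamma)\big)\mathrm{OPT}_L$.*
3. *If $m$ is even, then on every graph there is a rank-one $\mathbf K$ for which every maximizer $\hat{\mathcal P}$ of $F$ satisfies $F_L(\hat{\mathcal P})\le\big(\frac92\,4^{-L}+O_L(\gamma)\big)\mathrm{OPT}_L$.*

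The star in part 1 does not depend on the depth or the widths. As $\gamma\to0$, it achieves at least $8/9$ of the optimum on the filter and the full optimum at every fixed depth $L\ge2$. An exact solution of the filter problem may achieve only $9/32$ of the optimum on two layers. The proof is in Appendix B.4.

## 4 A Structural Interpretation

A second hub helps because two hubs can share the same leaves. Suppose that two vertices carry the value $1/2$, another $m/2$ vertices carry $-1$, and all others carry $0$. A single hub of value $1/2$ runs out of good leaves after spending half the budget, and reaches displacement $m$. Two hubs each reach $3m/4$, for a total score of about $9m^2/8$.

Lemma 2 shows that this example is extremal: a hub with a fraction $t$ of the budget has displacement at most about $t(2-t)H$. Thus $j$ equal hubs can score at most about $(2j-1)^2/j^3$ times $H^2$. For $j=1,2,3,4$, these factors are
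$$1,\qquad \tfrac98,\qquad \tfrac{25}{27},\qquad \tfrac{49}{64}.$$
This explains the number two, but does not prove Theorem 1. The proof must also exclude hubs of very different sizes, whose contribution is invisible at order $m^2$.

Deletions behave differently, because a vertex that has lost all its edges cannot continue in the same way.

**Proposition 1.** *Under (A1), for any $\delta$, some star has value at least $\mathrm{OPT}/(2+12m^{-1/3})$. Moreover, for every multiple $m\ge12$ of $6$:*

1. *There is an instance with $\delta=m/2$ in which every star has value at most $(\frac12+\frac2m)\mathrm{OPT}$.*
2. *There is an instance with $\delta=m/3$ in which any two vertices miss at least $m/24-3$ flips of every optimal attack.*

In particular, the linear dependence on $\delta$ in Theorem 1 cannot be improved.

**Remark 1.** The adjacency filter has no bounded-hub theorem. On an empty graph, take a signal equal to $1$ on $k$ vertices and $0$ elsewhere, and let $m=\binom k2$. Inserting the clique on these vertices scores $k(k-1)^2$. An attack covered by $j$ vertices scores at most $jk^2+jm$, which is an $O(j/\sqrt m)$ fraction of this.

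**Remark 2.** Remark 4 of [1] uses a triangle inequality for $\mathcal R(u,v)=\|x_u-x_v\|^2$ to argue that intersecting flips of the same type reinforce each other. Squared distances need not satisfy it: $(x_u,x_v,x_{v'})=(0,1,-1)$ is a counterexample. Our results allow such cancellation.

## 5 Computing Adversarial Edge Perturbations

For an allowed flip $e=\{u,v\}$, let $\mathbf b_e=\mathbf e_u-\mathbf e_v$ be its incidence vector. The coupling of two flips is
$$W_{ef}=\sigma_e\sigma_f\,(\mathbf b_e^T\mathbf b_f)\,(\mathbf b_e^T\mathbf K\mathbf b_f).$$

**Algorithm.** Fix an integer $p\ge1$. For each sequence $f_1,\dots,f_p$ of allowed flips, with repetitions permitted, score each allowed flip $e$ by $\sum_iW_{ef_i}$. Form a candidate from the $m$ largest positive scores, or from all positive scores if there are fewer. Return the candidate with the largest $F$.

**Theorem 4 (Approximability).** *Assume (A1).*

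1. *The algorithm uses $O(pn^{2p+2})$ arithmetic operations and returns an attack of value at least $\frac p{p+7}\mathrm{OPT}$.*
2. *Under (A2) and (A3), a star with $F_L\ge\big(\frac p{p+3}-O_L(\gamma)\big)\mathrm{OPT}_L$ for every $L\ge2$ can be found in $O(pn^{p+3})$ operations.*
3. *Computing $\mathrm{OPT}$ is strongly NP-hard, even on empty graphs. There is no fully polynomial approximation scheme unless P = NP.*

Part 1 has no error term and holds for every $\delta$. The proof is in Appendix B.6.

## 6 Conclusion

On sparse graphs, optimal attacks on the Laplacian filter need at most two hubs up to a small remainder, while one hub is asymptotically optimal against deeper random ReLU networks. The filter score is therefore efficiently approximable, but can be a poor guide to the best attack on a deep model. These results concern the unnormalized Laplacian, and the structural statements are informative only for large budgets. Budgets beyond (A1) and networks with fixed trained weights remain open.

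## A Notation and normalization

For a unit vector $y$, let $\mu(y)$ be the median of the numbers $\langle y,x_v\rangle$, averaging the two middle values when $n$ is even. Define the *height*
$$\ell(v,y)=\langle y,x_v\rangle-\mu(y).$$
It is continuous and odd in $y$. Our statements are invariant under scaling $\mathbf K$, so we normalize $\max_{v,y}\ell(v,y)=1$. Then
$$|\ell(v,y)|\le1,\qquad\|x_u-x_v\|\le2,\qquad h_u\le2k_u .$$

For an attack $\mathcal P$, put
$$a_u=\max\Big\{0,\ \frac{h_u-2\delta}{k_u}-1\Big\}\in[0,1],\qquad b_u=1+a_u,\qquad t_u=\frac{k_u}m,$$
with $a_u=0$ if $k_u=0$. Order the vertices $u_1,u_2,\dots$ by nonincreasing $k_u$, and abbreviate the subscript $u_i$ to $i$.

We also use the following fact. A graph with $s$ edges and degrees $d_v$ satisfies
$$\sum_vd_v^2=\sum_{\text{edges }uv}(d_u+d_v)\le s(s+1). \tag{1}$$

## B Proofs

### B.1 Three lemmas

**Lemma 1 (Extension).** *Let $\mathcal P_0$ be an attack with $|\mathcal P_0|\le m-q$, let $u$ be a vertex, and let $y$ be a unit vector. One can add $q$ insertions at $u$ so that $\langle y,z_u\rangle$ increases by at least $q\,\ell(u,y)$ and no other $h_v$ decreases. In particular,*
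$$m\le H\le2m,\qquad \mathrm{OPT}\ge H^2\ge m^2. \tag{2}$$

*Proof.* Assume $q\ge1$. At least $n/2\ge2m+\Delta$ vertices have $\ell(v,y)\le0$. Discard $u$, its neighbours in $\mathcal G$, and the at most $2(m-q)$ vertices touched by $\mathcal P_0$. At least $2q-1\ge q$ vertices remain.

Join $u$ to $q$ of them. Each contributes $\ell(u,y)-\ell(v,y)\ge\ell(u,y)$, and each previously had displacement zero. For (2), take $\mathcal P_0=\emptyset$, $q=m$ and $\ell(u,y)=1$. ∎

**Lemma 2 (Marginal value of a hub).** *For every attack $\mathcal P$ and vertex $u$:*

*(a) $h_u^2\le k_u^2b_u^2+8\delta k_u$.*

*(b) If $\mathcal P_0\subseteq\mathcal P$ contains all flips of $\mathcal P$ at $u$ and $|\mathcal P_0|\le m-q$, then*
$$\mathrm{OPT}-F(\mathcal P_0)\ge2qk_ua_ub_u+q^2a_u^2 .$$

*(c) $k_ub_u\le t_u(2-t_u)H$.*

*Proof.* Part (a) follows from $h_u-k_ub_u\le2\delta$ and $h_u+k_ub_u\le4k_u$.

Part (b) is trivial if $a_u=0$. Otherwise $h_u=k_ub_u+2\delta$, and we set $y=z_u/h_u$. An insertion at $u$ contributes at most $\ell(u,y)+1$ to $\langle y,z_u\rangle$. A deletion contributes at most $2\le(\ell(u,y)+1)+2$. Hence
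$$h_u\le k_u(\ell(u,y)+1)+2\delta,$$
so $\ell(u,y)\ge a_u$. By Lemma 1, $q$ further insertions raise the displacement length to at least $h_u+qa_u$. Since $h_u\ge k_ub_u$, this proves (b).

For (c), keep only the flips at $u$ and take $q=m-k_u$. This gives
$$H\ge k_ub_u+(m-k_u)a_u=k_u+ma_u,$$
which also holds when $a_u=0$, by (2). Therefore $b_u\le1-t_u+H/m\le(2-t_u)H/m$. ∎

The last lemma rules out a third hub. Its first hypothesis says that no hub should absorb another. Its second says that the three should not be replaced by a new star.

**Lemma 3 (No three hubs).** *Let $k_1\ge k_2\ge k_3>0$, $a_i\in[0,1]$, $b_i=1+a_i$ and $\eta\ge0$. Suppose that*
$$2k_ia_ib_i+k_ja_i^2\le k_jb_j^2+\eta\qquad(i\ne j), \tag{3}$$
$$\sum_{i=1}^3k_i^2b_i^2\ge(k_1+k_2+k_3)^2-\eta k_1. \tag{4}$$
*Then $k_3\le400\eta$.*

*Proof.* We may assume $k_3>5\eta$. For $i=1,2$, divide (3) with $j=3$ by $k_3$. This gives $3a_i^2+2a_i<4.2$, so $a_1,a_2<0.9$.

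Let $T_i=k_i^2(b_i^2-1)$. Add $k_i$ times (3) to $k_j$ times the same inequality with $i$ and $j$ exchanged. Using $2k_i^2a_ib_i=T_i+k_i^2a_i^2$ and $b_i^2-a_i^2=1+2a_i$, we obtain
$$
\begin{aligned}
T_i+T_j&\le2k_ik_j(1+a_i+a_j)-k_i^2a_i^2-k_j^2a_j^2+\eta(k_i+k_j)\\
&\le4k_ik_j-2k_ik_j(1-a_i)(1-a_j)+\eta(k_i+k_j).
\end{aligned}
$$
The second line uses $k_i^2a_i^2+k_j^2a_j^2\ge2k_ik_ja_ia_j$. Summing over the three pairs and halving gives
$$\sum_iT_i\le2\sum_{i<j}k_ik_j-\sum_{i<j}k_ik_j(1-a_i)(1-a_j)+3\eta k_1.$$
On the other hand, (4) says that $\sum_iT_i\ge2\sum_{i<j}k_ik_j-\eta k_1$. Thus
$$\frac{k_1k_2}{100}\le k_1k_2(1-a_1)(1-a_2)\le4\eta k_1,$$
and so $k_3\le k_2\le400\eta$. ∎

### B.2 Proof of Theorem 1

Let $\mathcal P$ be optimal. Removing $q_v$ flips at $v$ changes $z_v$ by a vector of length at most $2q_v$. It therefore lowers $h_v^2$ by at most
$$2h_v\cdot2q_v\le8k_vq_v. \tag{5}$$
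Also, $m^2\le F(\mathcal P)\le4\sum_vk_v^2\le8k_1m$, so $m\le8k_1$.

Let $m-r$ be the number of flips meeting $u_1$ or $u_2$. We must show that $r\le C\tau$, and may assume $r\ge1$.

**Step 1: a large remainder contains a third hub.** Remove the flips that avoid $u_1$ and $u_2$. There are at most $r$ of them, so by (5) this lowers $F$ by at most $16k_3r$. Lemma 2(b) with $q=r$ then gives $2k_ia_ib_i\le16k_3$ for $i=1,2$. Hence
$$k_i^2b_i^2\le k_i^2+2k_i^2a_ib_i\le k_i^2+16k_3k_i\qquad(i=1,2).$$
We have $k_1+k_2\le m-r+1\le m$ and $\sum_{i\ge3}h_i^2\le8k_3m$. By (2) and Lemma 2(a),
$$m^2\le F(\mathcal P)\le m(m-r+1)+(24k_3+8\delta)m .$$
Therefore
$$r\le24k_3+8\tau. \tag{6}$$
If $k_3<4\tau$, we are done. Assume $k_3\ge4\tau$, so that $r\le26k_3$. We verify the hypotheses of Lemma 3 with $\eta=900\tau$. Write $U=\{u_1,u_2,u_3\}$.

**Step 2: inequality (3).** Fix distinct $i,j\in\{1,2,3\}$. Remove the $q$ flips joining $u_j$ to vertices outside $U$, where $k_j-2\le q\le k_j$. No flip at $u_i$ is removed.

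Each of the $q$ outside endpoints has at most two flips meeting $\{u_1,u_2\}$, and at most $r$ flips avoid this pair. So the values $k_v$ at these endpoints sum to at most $2q+2r\le54k_j$. By (5), the removal lowers $F$ by at most $h_j^2+432k_j$. Parts (a) and (b) of Lemma 2 give
$$2qk_ia_ib_i+q^2a_i^2\le k_j^2b_j^2+(8\delta+432)k_j .$$
Since $k_j\ge4$, we have $k_j/q\le2$ and $k_j^2/q\le k_j+4$. Dividing by $q$ and using $q\ge k_j-2$ yields (3), with error $16\delta+882\le\eta$.

**Step 3: inequality (4).** Let $\kappa=k_1+k_2+k_3$. Let $s$ be the number of flips avoiding $U$, and let $d_v$ be the degree of $v$ among these flips. Then $\kappa+s\le m+3$.

Combining three times the bound $\sum_vd_v^2\le2k_3s$ with (1) gives
$$4\sum_vd_v^2\le6k_3s+s(s+1)\le2\kappa s+s^2+m.$$
For $v\notin U$ we have $d_v\le k_v\le d_v+3$, so $k_v^2\le d_v^2+6k_v$. It follows that
$$\sum_{v\notin U}h_v^2\le2\kappa s+s^2+49m.$$
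By (2) and Lemma 2(a),
$$(\kappa+s)^2-15m\le m^2\le\sum_{i=1}^3k_i^2b_i^2+2\kappa s+s^2+(16\delta+49)m.$$
Since $m\le8k_1$, this gives (4), with error at most $512\tau k_1$.

Lemma 3 now gives $k_3\le360000\,\tau$, and (6) gives $r\le10^7\tau$. ∎

### B.3 Proof of Theorem 2

Let $\varphi(t)=t^2(2-t)^2$. This function is increasing and Lipschitz on $[0,1]$, and expansion shows that
$$\varphi(t)+\varphi(1-t)=1+2t^2(1-t)^2\le\tfrac98 .$$
For an optimal attack, Theorem 1 gives $k_3=O(\tau)$. Hence
$$\mathrm{OPT}=h_1^2+h_2^2+O(\tau m). \tag{7}$$
By Lemma 2(a) and (c), every attack satisfies
$$h_u^2\le\varphi(t_u)H^2+8\delta m. \tag{8}$$
Since $t_1+t_2\le1+1/m$, we conclude that
$$\mathrm{OPT}\le\big(1+2t_1^2(1-t_1)^2\big)H^2+O(\tau m). \tag{9}$$
The first claim follows from $F(\mathcal P^\star)\ge H^2$ and (2).

For the converse, choose two vertices and a set of $m/2$ further vertices adjacent to neither. This is possible by (A1). Let $\mathbf x$ equal $1/2$ on the two vertices, $-1$ on the set and $0$ elsewhere, and take $\mathbf K=\mathbf x\mathbf x^T$. The median is zero, so this signal is already normalized.

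Joining both vertices to the whole set shows that $\mathrm{OPT}\ge9m^2/8$. A star whose centre has value $1/2$, $-1$ or $0$ displaces that centre by at most $m$, $m+1$ or $m$, respectively. Its leaves contribute at most $9m/4$. So $H\le m+1$, and every star has value at most $m^2+O(m)$. ∎

### B.4 Proof of Theorem 3

**Lemma 4.** *Under (A2) and (A3), for every $L\ge1$ and every attack $\mathcal P$,*
$$F_L(\mathcal P)=G_L(\mathcal P)+O_L(\gamma m^{2L}),\qquad\text{where}\quad G_L(\mathcal P)=\sum_uk_u^{2L-2}h_u^2 .$$

*Proof.* For a random matrix or row $M$, write $\|M\|_*^2=\frac1d\mathbb E\|M\|_F^2$ and $\Phi_l(M)=\mathrm{ReLU}(M\Theta^{(l)})$. Real numbers $\alpha,\beta$ satisfy
$$(\alpha_+-\beta_+)^2+\big((-\alpha)_+-(-\beta)_+\big)^2\le(\alpha-\beta)^2,$$
with equality if $\beta=0$. The weights are symmetric with variance $2/d_l$. So, for $(M,M')$ independent of $\Theta^{(l)}$,
$$\|\Phi_l(M)\|_*=\|M\|_*,\qquad\|\Phi_l(M)-\Phi_l(M')\|_*\le\|M-M'\|_* , \tag{10}$$
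and both statements hold row by row.

Both Laplacians annihilate constants, so we may subtract the first row of $X^{(0)}$ from every row. Each row then has norm at most $2$. By induction, each row of $B^{(l)}:=\mathbf LX^{(l-1)}$ and of $X^{(l)}$ has norm at most $2(2\Delta)^l$.

Let $\mathbf\Lambda=\mathrm{diag}(k_u)$, and let the diagonal matrix $\mathbf D_-$ count the deletions at each vertex. Then
$$\mathbf N:=\mathbf L_p-\mathbf\Lambda=\mathbf L-2\mathbf D_--(\mathbf A_p-\mathbf A).$$
Hence $\|\mathbf N\|\le4\Delta+\sqrt{2m}\le6\sqrt m$ and $\|\mathbf L_p\|\le7m$.

We compare $Y^{(l)}=X_p^{(l)}-X^{(l)}$ with the row-wise recursion
$$V^{(1)}=\mathbf EX^{(0)},\qquad Z^{(l)}=\Phi_l(V^{(l)}),\qquad V^{(l+1)}=\mathbf\Lambda Z^{(l)}.$$
These matrices vanish outside the at most $2m$ rows touched by $\mathcal P$. By (10), $\|Z^{(l)}\|_*^2=G_l(\mathcal P)\le8m^{2l}$.

Put $R^{(l)}=\mathbf L_pY^{(l-1)}+\mathbf EX^{(l-1)}$, so that
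$$Y^{(l)}=\Phi_l(B^{(l)}+R^{(l)})-\Phi_l(B^{(l)}).$$
The matrix $\Phi_l(B^{(l)}+V^{(l)})-\Phi_l(B^{(l)})-\Phi_l(V^{(l)})$ vanishes on untouched rows. By (10), each touched row has norm at most $4(2\Delta)^l$. Therefore $\varepsilon_l:=\|Y^{(l)}-Z^{(l)}\|_*$ satisfies
$$\varepsilon_l\le\|R^{(l)}-V^{(l)}\|_*+4\sqrt{2m}\,(2\Delta)^l .$$
Since $R^{(1)}=V^{(1)}$, we get $\varepsilon_1=O(\gamma m)$. For $l\ge1$,
$$R^{(l+1)}-V^{(l+1)}=\mathbf L_p(Y^{(l)}-Z^{(l)})+\mathbf NZ^{(l)}+\mathbf EX^{(l)},$$
and (1) gives $\|\mathbf EX^{(l)}\|_*\le6m(2\Delta)^l$. Using $\Delta\le\sqrt m$, we find
$$\varepsilon_{l+1}\le7m\,\varepsilon_l+O_l(m^{l+1/2}).$$
By induction, $\varepsilon_L=O_L(\gamma m^L)$. Together with $\|Z^{(L)}\|_*=O(m^L)$, this proves the lemma. ∎

We now prove the theorem. By (2), the error in Lemma 4 is $O_L(\gamma)\,m^{2L-2}H^2$. Note also that $\tau/m\le\gamma^2$.

**Part 1.** By (8) and (1), every attack satisfies
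$$G_L\le(H^2+8\delta m)\,m^{2L-4}\sum_uk_u^2\le(1+O(\gamma))\,m^{2L-2}H^2 .$$
The centre of $\mathcal P^\star$ alone contributes $m^{2L-2}H^2$.

**Part 2.** For $\hat{\mathcal P}$, Theorem 1 gives $t_1\ge\frac12-O(\gamma^2)$. Since $t_2\le\frac12+\frac1{2m}$, inequality (8) gives $h_2^2\le(\frac9{16}+O(\gamma^2))H^2$. Then (7) and $\mathrm{OPT}\ge H^2$ give $h_1^2\ge(\frac7{16}-O(\gamma^2))H^2$. Thus
$$G_L\ge k_1^{2L-2}h_1^2\ge\big(\tfrac7{16}4^{1-L}-O_L(\gamma)\big)m^{2L-2}H^2 .$$

**Part 3.** Use the signal of Appendix B.3, for which $\mathrm{OPT}\ge9m^2/8$ and $H\le m+1$. For every optimal attack, (9) forces $t_1(1-t_1)\ge\frac14-O(\gamma^2)$, so $t_1=\frac12+O(\gamma)$. Applying (9) again,
$$G_L\le k_1^{2L-2}\,\mathrm{OPT}\le\big(\tfrac98 4^{1-L}+O_L(\gamma)\big)m^{2L-2}H^2 .$$
Lemma 4 turns these three estimates into the stated ones. ∎

### B.5 Proof of Proposition 1

Let $H'\ge m$ be the largest displacement length of the centre of any star. Every attack has $h_u\le\min\{2k_u,H'\}$.

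Call $u$ *heavy* if $k_u>m^{2/3}$. There are at most $2m^{1/3}$ heavy vertices, and they span at most $2m^{2/3}$ flips. Their degrees therefore sum to at most $m+2m^{2/3}$. Hence
$$F\le2H'(m+2m^{2/3})+8m^{5/3}\le(2+12m^{-1/3})H'^2,$$
which proves the first claim.

For $j\in\{2,3\}$, take the complete bipartite graph $K_{j,m/j}$, padded with isolated vertices to $n=5m$, and allow all deletions. Let the signal be $1$ on the side of size $j$, $-1$ on the other side, and $0$ elsewhere. Deleting every edge gives $\mathrm{OPT}\ge4m^2/j$.

At a vertex of value $\pm1$, each deletion contributes $\mp2$, and each insertion contributes $0$ or $\pm1$. At a vertex of value $0$, each flip contributes at most $1$ in absolute value. So every attack satisfies
$$h_u\le\max\big\{k_u,\ 2\min\{k_u,m/j\}\big\}. \tag{11}$$
For $j=2$, every star therefore has value at most $m^2+4m$. This proves part 1.

For $j=3$, we claim that $h_1^2+h_2^2\le(m+1)^2$. Recall that $k_1+k_2\le m+1$. The claim is immediate if both vertices use the same term of the maximum in (11). Otherwise, for some $0\le s\le m/3$,
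$$h_1^2+h_2^2\le(m+1-s)^2+4s^2\le(m+1)^2.$$
An optimal attack thus satisfies $\frac43m^2\le(m+1)^2+8k_3m$, so $k_3\ge m/24-1$. Any two vertices omit one of $u_1,u_2,u_3$, and so miss at least $k_3-2$ flips. ∎

### B.6 Proof of Theorem 4

**Part 1.** For $e=\{u,v\}$, put $w_e=\sigma_e\,\mathbf b_e\otimes(x_u-x_v)$. Then
$$\langle w_e,w_f\rangle=W_{ef},\qquad\|w_e\|^2\le8,\qquad F(\mathcal P)=\Big\|\sum_{e\in\mathcal P}w_e\Big\|^2 .$$
Let $\bar w$ be the average of $w_e$ over an optimal attack. By (2), $\|\bar w\|\ge1$.

Let $Y$ be the average of $p$ independent uniform samples from these vectors. Then
$$\mathbb EY=\bar w,\qquad\mathbb E\|Y\|^2\le(1+7/p)\|\bar w\|^2 .$$
With $c=\sqrt{p/(p+7)}$, the variable $\langle Y,\bar w\rangle-c\|Y\|\|\bar w\|$ has nonnegative mean. It vanishes when $Y=0$, and $Y$ is not identically zero. So it is nonnegative for some outcome $Y\ne0$.

The algorithm tries this outcome, and the resulting candidate $\mathcal P$ maximizes $\langle Y,\sum_{e\in\mathcal P}w_e\rangle$ over all attacks. By Cauchy–Schwarz, $\sqrt{F(\mathcal P)}\ge c\sqrt{\mathrm{OPT}}$. There are at most $n^{2p}$ sequences, and each takes $O(pn^2)$ operations.

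**Part 2.** For each centre $u$, run the same procedure on the vectors $\sigma_{uv}(x_u-x_v)$ of the allowed flips at $u$, always selecting exactly the $m$ largest scores. Return the star with the largest centre displacement.

These vectors have squared norm at most $4$, and their average over a best star has norm $H/m\ge1$. The preceding argument gives a star with $m$ flips and $h_u^2\ge\frac p{p+3}H^2$. Now apply Lemma 4 and Theorem 3(1). There are at most $n^{p+1}$ trials, each taking $O(pn^2)$ operations.

**Part 3.** Let $\Gamma$ be a graph in which we seek an $m$-clique. Pad it with isolated vertices so that it has $N\ge4m$ vertices, and let $\mathbf A_\Gamma$ be its adjacency matrix. Let $\mathcal G$ be the empty graph on a new vertex $u_0$ and the vertices of $\Gamma$. Take the positive definite matrix
$$\mathbf K=(5Nm)\oplus(N\mathbf I+\mathbf A_\Gamma),$$
without normalizing it. An attack with $k$ flips at $u_0$ has value $5Nm\,k(k+1)+F'$, where by (1)
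$$0\le F'\le2N\|\mathbf E\|_F^2\le2N(m^2+3m)\le8Nm^2 .$$
Taking $k<m$ lowers the first term by at least $10Nm^2$. So every optimal attack is a star with $m$ flips at $u_0$.

If its leaf set is $S$, then $F'=2mN+2e_\Gamma(S)$, where $e_\Gamma(S)$ counts the edges of $\Gamma$ inside $S$. Thus $\mathrm{OPT}$ determines whether $\Gamma$ has an $m$-clique. All entries and objective values are polynomially bounded integers, which proves both claims. ∎
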